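# A CONSTANT-FACTOR OPTIMALITY THEOREM FOR THE STATIONARY POINTS OF A NONCONVEX PARABOLIC BOUNDARY CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study terminal tracking for the heat equation on an interval, with a nonlinear flux law and a bound-constrained control at one end. Assuming that the nonlinearity is $C^1$ with bounded derivative, we prove that the cost of every stationary point is within an explicit constant factor of the global minimum. The factor depends only on the time horizon and the range of that derivative. It is independent of the target, the initial state, the control bounds, and the regularization parameter, which may be zero. For a fixed horizon, examples show that the logarithm of the factor has the right order for both small and large Lipschitz constants. The proof rests on a mean value theorem with bounded positive weights for the control-to-state map.

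**Key words.** Optimal control, global optimality, nonlinear boundary conditions, maximum principle, trust region methods

**AMS subject classifications.** 49K20, 90C26, 35K60, 35B50, 65K10

## 1. Introduction.

In this paper we show that any method which finds a stationary point of the boundary control problem of Kelley and Sachs [8] also finds the global minimum up to a constant factor. The global convergence theorem for their trust region method says that a measure of nonstationarity tends to zero. The problem is not convex, so that theorem leaves open how good the resulting control is.

One cannot expect it to be optimal. Pighin [13] constructed semilinear tracking problems with nonglobal local minimizers, and Christof and Hafemeyer [5] showed that nonuniqueness occurs in a wide class of tracking problems with nonaffine control-to-state maps. The closest positive results that we know are those of Ahmad Ali, Deckelnick, and Hinze for semilinear elliptic problems. They prove that a stationary point is globally optimal if its adjoint state is small compared with a power of the regularization parameter [1], or if the nonlinearity is convex or concave and the adjoint state has the appropriate sign [2]. Lower bounds for individual instances can also be computed from convex relaxations [11]. Our result gives up exact optimality and in return places no condition on the stationary point. We know of no earlier bound of this kind for a nonconvex parabolic control problem.

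The objective is

$$f(u)=\frac12\int_0^1 (y(u;T,x)-z(x))^2\,dx+\frac\alpha2\int_0^T u(t)^2\,dt, \tag{1.1}$$

with $z\in L^2(0,1)$ and $\alpha\ge0$. The state solves

$$\begin{array}{l} y_t=y_{xx}\quad\text{in } Q=(0,T)\times(0,1),\qquad y(0,\cdot)=y_0\in C[0,1],\\ y_x(t,0)=0,\qquad y_x(t,1)=g(y(t,1))+u(t). \end{array} \tag{1.2}$$

The control lies in the nonempty set

$$\mathcal U=\{u\in L^\infty(0,T)\mid u_{min}\le u\le u_{max}\ \text{a.e.}\}, \tag{1.3}$$

where the bounds are measurable and may be infinite. We assume throughout that, for real numbers $q_-$ and $q_+$,

$$g\in C^1(\mathbb R),\qquad q_-\le g'\le q_+ . \tag{1.4}$$

Put $\omega=q_+-q_-$, $M=\max(|q_-|,|q_+|)$, and

$$\gamma=4\omega\left(\max(\sqrt T,T)+MT\right). \tag{1.5}$$

Our main result, Theorem 3.2, is that every stationary point $u$ satisfies

$$f(u)\le(\cosh\gamma)^2\,\inf_{\mathcal U}f. \tag{1.6}$$

For affine $g$ we may take $\omega=0$, and the factor is one. If $\alpha=0$ and the target is reachable, (1.6) says that every stationary point reaches it, however large $\gamma$ is.

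We deduce (1.6) from a property of the map $Y(u)=y(u;T,\cdot)$. For any two controls $u$ and $v$ there are weights $m(t)$ and $n(x)$, with values in $[e^{-\gamma},e^{\gamma}]$, such that

$$Y'(u)\,[m\,(v-u)]=n\,(Y(v)-Y(u)). \tag{1.7}$$

There is no remainder term, so no regularization is needed to absorb one. Since the constraints are pointwise, $m(v-u)$ is a feasible direction at $u$ whenever $u,v\in\mathcal U$. The use of a modified direction to obtain global conclusions goes back to Hanson [6]. The work here lies in showing that the weights exist.

In one space dimension parabolic equations diminish the number of zeros [3], and their Green's functions are totally positive [7]. These facts motivate our approach. However, they give signs, while (1.7) requires magnitudes. Moreover, optimal controls may switch infinitely often [4]. We therefore estimate ratios of minors of the Green's function uniformly in their order. The tool is a maximum principle for a primitive of the product of a forward and a backward solution. This primitive, and the substitution used in § 2.3, are familiar from the theory of Darboux transformations [12]. A discrete analog of the primitive occurs in the dimer model [9].

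The linear theory is in § 2. In § 3 we prove (1.6) and (1.7) and draw the consequences for algorithms. We also treat other convex integrands and, for bounded control sets and with a larger constant, reaction terms. The examples are in § 4. All results concern the undiscretized problem in one space dimension, with control at one end and observation at the final time.

We end the introduction with notation. We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the $L^2$ inner product and norm, and set $f^*=\inf_{\mathcal U}f$ and $\kappa=\cosh\gamma$. The $L^2$ gradient is

$$\nabla f(u)=\alpha u+Y'(u)^*(Y(u)-z).$$

A point $u\in\mathcal U$ is *stationary* if $(\nabla f(u),v-u)\ge0$ for all $v\in\mathcal U$. Local minimizers are taken in the $L^\infty$ sense and are stationary. Solutions of parabolic problems are mild solutions, defined by Duhamel's formula with the Neumann heat kernel

$$N(t,x,\xi)=1+2\sum_{j\ge1}e^{-j^2\pi^2t}\cos(j\pi x)\cos(j\pi\xi).$$

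The function $N_1(t)=N(t,1,1)$ is decreasing, and $0\le N(t,x,\xi)\le N_1(t)\le1+(\pi t)^{-1/2}$.

## 2. Linear Estimates.

For coefficients $p=(c,q)\in L^\infty(Q)\times L^\infty(0,T)$ we consider the forward problem

$$w_t=w_{xx}+cw,\quad w(0,\cdot)=0,\quad w_x(t,0)=0,\quad w_x(t,1)=q(t)w(t,1)+h(t) \tag{2.1}$$

and the backward problem

$$-d_t=d_{xx}+cd,\quad d(T,\cdot)=r,\quad d_x(t,0)=0,\quad d_x(t,1)=q(t)d(t,1). \tag{2.2}$$

We write $A_ph=w(T,\cdot)$. The aim of this section is to compare the operators $A_p$ for different $p$. The coefficient $c$ is needed only for Theorem 3.5.

### 2.1. Green's Functions.

Let $\nu_t$ be the measure $c(t,x)\,dx+q(t)\delta_1$ on $[0,1]$. For $0\le\tau<t\le T$ the Green's function is the Volterra series $G_p=\sum_{j\ge0}G^j$, where $G^0(t,x;\tau,\xi)=N(t-\tau,x,\xi)$ and

$$G^{j+1}(t,x;\tau,\xi)=\int_\tau^t\!\!\int N(t-\theta,x,\zeta)\,G^j(\theta,\zeta;\tau,\xi)\,\nu_\theta(d\zeta)\,d\theta .$$

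By induction, $G^j$ is continuous and $|G^j|\le C^{j+1}(t-\tau)^{(j-1)/2}/\Gamma((j+1)/2)$. Hence $G_p$ is continuous for $\tau<t$ and

$$|G_p(t,x;\tau,\xi)|\le C(t-\tau)^{-1/2}, \tag{2.3}$$

where the constants depend only on $T$ and a bound for $\|p\|_\infty$. Multiplication of the series gives the resolvent identity

$$(G_p-G_{p'})(t,x;\tau,\xi)=\int_\tau^t\!\!\int G_{p'}(t,x;\theta,\zeta)\,G_p(\theta,\zeta;\tau,\xi)\,(\nu_\theta-\nu'_\theta)(d\zeta)\,d\theta . \tag{2.4}$$

It follows that $G_p$ is continuously differentiable along line segments of coefficients. By Hölder's inequality it also follows that, if $p_j\to p$ boundedly and a.e., then $G_{p_j}\to G_p$ uniformly on each set $\{t-\tau\ge\varepsilon\}$ with $\varepsilon>0$.

The solutions of (2.1) and (2.2) are

$$w(t,x)=\int_{(0,t)}G_p(t,x;\tau,1)\,h(d\tau),\qquad d(t,x)=\int G_p(T,\xi;t,x)\,r(d\xi).$$

We use these formulas also when $h$ and $r$ are finite sums of point masses.

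We call the data *smooth* if $c\in C_c^\infty(Q)$, $h\in C_c^\infty(0,T)$, $r\in C_c^\infty(0,1)$, and $q\in C^\infty[0,T]$ vanishes near $t=0$. The compatibility conditions of all orders then hold, and $w,d\in C^\infty(\overline Q)$ [10, Chapter IV].

### 2.2. A Maximum Principle.

Define

$$\Psi(t,x)=\int_0^x w(t,\xi)\,d(t,\xi)\,d\xi .$$

For smooth data $(wd)_t=(w_xd-wd_x)_x$, and therefore

$$\Psi_x=wd,\qquad \Psi_t=w_xd-wd_x. \tag{2.5}$$

The function $\Psi$ vanishes for $t=0$ and for $x=0$. On the other two sides of $Q$,

$$\Psi(t,1)=\int_0^t h(\tau)d(\tau,1)\,d\tau,\qquad \Psi(T,x)=\int_0^x w(T,\xi)r(\xi)\,d\xi . \tag{2.6}$$

Let $I$ be the smallest closed interval that contains all the values in (2.6), and let $|I|$ be its length. Note that $0\in I$.

**LEMMA 2.1.** *For smooth data, $\Psi(\overline Q)\subset I$.*

*Proof.* Let $\hat w$ and $\hat d$ be any smooth solutions on $\overline Q$ of the two differential equations, with no initial, terminal, or boundary conditions. They determine a unique $\hat\Psi$ that satisfies (2.5) and $\hat\Psi(0,0)=0$.

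Suppose that $\hat\Psi$ has an extremum at a point of $Q$. There $\hat w\hat d=0$ and $\hat w_x\hat d=\hat w\hat d_x$. The product of the two sides of the last equation is zero, so both vanish. Thus $\hat\Psi_{xx}=0$, and at an extremum this forces $\hat\Psi_{xxx}=0$. So $\hat w\hat d$ has a zero of order at least three in $x$. Consequently there is $j\in\{0,1,2,3\}$ such that, at this point,

$$\partial_x^i\hat w=0\quad(0\le i<j),\qquad \partial_x^i\hat d=0\quad(0\le i<3-j). \tag{2.7}$$

These are three conditions on two variables, and we will remove them by a perturbation.

We need three solutions $\phi_1,\phi_2,\phi_3$ of the forward equation whose Wronskian in $x$ has no zero on $\overline Q$. If $c=0$, take $1$, $x$, and $x^2+2t$. In general, extend $c$ by zero to $[0,T]\times\mathbb R$ and take $e^{\lambda x+\lambda^2t}\psi^\lambda$ for $\lambda=\Lambda,2\Lambda,3\Lambda$, where $\psi^\lambda$ is the bounded solution of

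$$\psi_t=\psi_{xx}+2\lambda\psi_x+c\psi,\qquad\psi(0,\cdot)=1 .$$

The classical maximum principle, applied to this equation and its first two $x$-derivatives, bounds $\psi$, $1/\psi$, $\psi_x$, and $\psi_{xx}$ independently of $\lambda$. Apart from the exponential factors, the Wronskian is $2\Lambda^3\psi^\Lambda\psi^{2\Lambda}\psi^{3\Lambda}+O(\Lambda^2)$, which is positive for large $\Lambda$. Time reversal gives three such solutions $\phi_4,\phi_5,\phi_6$ of the backward equation.

For $\theta\in\mathbb R^6$ set

$$\hat w=w+\sum_{i=1}^3\theta_i\phi_i,\qquad \hat d=d+\sum_{i=4}^6\theta_i\phi_i .$$

At each $(t,x)$ the map $\theta\mapsto(\hat w,\hat w_x,\hat w_{xx},\hat d,\hat d_x,\hat d_{xx})$ is an affine bijection of $\mathbb R^6$, and it depends smoothly on $(t,x)$. The set of $\theta$ for which (2.7) holds somewhere is therefore covered by four smooth images of $Q\times\mathbb R^3$. It has measure zero in $\mathbb R^6$. For all other $\theta$ the extreme values of $\hat\Psi$ are attained on $\partial Q$. Letting $\theta\to0$ through such values, we have $\hat\Psi\to\Psi$ uniformly, and the lemma follows. □

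### 2.3. The Boundary Trace.

Sensitivity with respect to $q$ is governed by $w(t,1)d(t,1)=\Psi_x(t,1)$. We estimate time integrals of this derivative by means of a second maximum principle.

**LEMMA 2.2.** *Let the data be smooth, let $c=0$, and let $V=\int_0^T|q'|\,dt$. Then for $0<\ell\le1$ and $0\le\tau_1<\tau_2\le T$,*

$$\left|\int_{\tau_1}^{\tau_2}w(t,1)d(t,1)\,dt\right|\le|I|\left(\ell+2(\ell^{-1}+V)(\tau_2-\tau_1)\right). \tag{2.8}$$

*Proof.* Let $a$ be the smooth positive solution of

$$a_t=a_{xx},\quad a(0,\cdot)=1,\quad a_x(t,0)=0,\quad a_x(t,1)=q(t)a(t,1),$$

and set $\beta=a_x/a$. Then $\beta$ solves the Burgers equation $\beta_t=\beta_{xx}+2\beta\beta_x$, with $\beta(0,\cdot)=0$, $\beta(t,0)=0$, and $\beta(t,1)=q(t)$.

The function $H(\zeta)=(\zeta^2+\varepsilon^2)^{1/2}$ satisfies $|H'|\le1$, $H''\ge0$, and $\zeta^2H''(\zeta)\le\varepsilon$. Integration by parts gives

$$\frac{d}{dt}\int_0^1H(\beta_x)\,dx=H'(\beta_x(t,1))\,q'-\int_0^1H''(\beta_x)\,\beta_{xx}(\beta_{xx}+2\beta\beta_x)\,dx\le|q'|+\varepsilon\|\beta\|_\infty^2 .$$

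We integrate in time and let $\varepsilon\to0$ to get

$$\int_0^1|\beta_x(t,x)|\,dx\le V. \tag{2.9}$$

Now define

$$\rho=\frac wa,\qquad D(t,x)=\int_x^1a(t,\xi)d(t,\xi)\,d\xi,\qquad\Theta=\rho D,\qquad\Phi=\Psi+\Theta .$$

Then $\rho_t=\rho_{xx}+2\beta\rho_x$ and $\rho_x(t,0)=0$. Since $a$ and $d$ satisfy the same condition at $x=1$,

$$D_t=ad_x-a_xd=-D_{xx}+2\beta D_x .$$

Together with (2.5) this gives $\Phi_t=a\rho_xd+\rho_tD$ and

$$\Phi_x=\rho_xD,\qquad \Phi_t-\Phi_{xx}=2\rho_x(ad+\beta D), \tag{2.10}$$

$$\Theta_t=(\rho_xD-\rho D_x)_x+2\beta\Theta_x=(\Phi+\Psi)_{xx}+2\beta\Theta_x . \tag{2.11}$$

We claim that $\Phi(\overline Q)\subset I$. Suppose that, for some $\varepsilon>0$, the maximum of $\Phi-\varepsilon t$ over $\overline Q$ exceeds $\max I$. At a maximum point $t>0$, because $\Phi(0,\cdot)=0$. By Lemma 2.1, $\Theta>0$ there, so $D\ne0$ and $x<1$. We have $\Phi_x=0$ at this point, even if $x=0$, and hence $\Phi_{xx}\le0$. Also $\Phi_t\ge\varepsilon$. But (2.10) gives $\rho_x=0$ and then $\Phi_t=\Phi_{xx}$, a contradiction. So $\Phi\le\max I$, and replacing $h$ by $-h$ gives $\Phi\ge\min I$. This proves the claim. In particular, $|\Theta|\le|I|$.

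Multiply (2.11) by $\chi(x)=\max(0,1-(1-x)/\ell)$ and integrate in $x$. Since $\Theta$ and $\Phi_x$ vanish at $x=1$,

$$w(t,1)d(t,1)=\frac d{dt}\int_0^1\chi\Theta\,dx+\frac1\ell\Big[\Phi+\Psi\Big]_{x=1-\ell}^{x=1}+2\int_0^1(\chi\beta)_x\Theta\,dx . \tag{2.12}$$

Here $|\int\chi\Theta\,dx|\le\ell|I|/2$, and the bracket is at most $2|I|$ in modulus. Because $\beta(t,0)=0$,

$$\int_0^1|(\chi\beta)_x|\,dx\le\int_0^1\chi'(x)\int_0^x|\beta_x(t,\xi)|\,d\xi\,dx+\int_0^1\chi|\beta_x|\,dx=\int_0^1|\beta_x|\,dx\le V .$$

Integration of (2.12) over $(\tau_1,\tau_2)$ gives (2.8). □

We will apply both lemmas to point masses.

**COROLLARY 2.3.** *Let $p$ be bounded, and let $h=\sum h_j\delta_{t_j}$ and $r=\sum r_i\delta_{x_i}$ be finite sums with distinct $t_j\in(0,T)$ and distinct $x_i\in(0,1)$. Let $I$ be the smallest interval containing all the partial sums*

$$\sum_{t_j<t}h_jd(t_j,1)\quad(0\le t\le T),\qquad\sum_{x_i<x}r_iw(T,x_i)\quad(0\le x\le1).$$

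*Then for $t\in(0,T)\setminus\{t_j\}$ and $0\le x\le1$,*

$$\Psi(t,x)\in I,\qquad\Psi(t,1)=\sum_{t_j<t}h_jd(t_j,1). \tag{2.13}$$

*If $c=0$, and $q$ equals $\lambda_1$ before some time and $\lambda_2$ after it, then (2.8) holds with $V=|\lambda_1|+|\lambda_2-\lambda_1|$.*

*Proof.* Replace each unit point mass by a smooth nonnegative bump of mass one with shrinking support. Approximate $p$ boundedly and a.e. by smooth coefficients. For the last assertion, keep $c=0$ and $\int|q'|\le V$.

By § 2.1, the approximations to $d$ converge uniformly for $t$ away from $T$. Those to $w(t,\cdot)$ converge uniformly for each $t\in(0,T]\setminus\{t_j\}$. Across each bump, the corresponding integral in (2.6) stays between two consecutive partial sums, up to an error that tends to zero. So the intervals converge to $I$, and (2.13) follows from Lemma 2.1 and (2.6).

By (2.3), the approximations to $w(\cdot,1)$ are bounded in $L^{3/2}(0,T)$ and uniformly bounded near $T$. Those to $d(t,1)$ are bounded by $C(T-t)^{-1/2}$. Their products are thus bounded in $L^{3/2}$ and converge a.e., hence in $L^1$. We may therefore pass to the limit in (2.8). □

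### 2.4. Minors of the Green's Function.

For $L\ge0$ let $\mathcal C_L$ be the convex set of bounded $p=(c,q)$ such that $q_-\le q\le q_+$, $c(t,\cdot)$ is absolutely continuous for a.e. $t$, and

$$\int_0^T\left(|c(t,1)|+\int_0^1|c_x(t,x)|\,dx\right)dt\le L. \tag{2.14}$$

For finite sets $X\subset(0,1)$ and $S\subset(0,T)$ of equal size, listed in increasing order, let

$$\Delta_p(X,S)=\det\big(G_p(T,x;\tau,1)\big)_{x\in X,\ \tau\in S},\qquad\Delta_p(\emptyset,\emptyset)=1 .$$

The point of the next lemma is that its constant depends neither on the number of points nor on their positions.

**LEMMA 2.4.** *The sign ($-1$, $0$, or $1$) of $\Delta_p(X,S)$ is the same for all $p\in\mathcal C_L$. If it is not zero, and $X'=X\cup\{x_0\}$ and $S'=S\cup\{t_0\}$ each have one more point, then*

$$\left|\frac{\Delta_p(X',S')}{\Delta_p(X,S)}\right|\le e^{\gamma+2L}\left|\frac{\Delta_{p'}(X',S')}{\Delta_{p'}(X,S)}\right|\qquad\text{for all }p,p'\in\mathcal C_L. \tag{2.15}$$

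*Proof.* We first prove (2.15) under the assumption that $\Delta_p(X,S)\ne0$ for all $p\in\mathcal C_L$. For each $p$ there are then unique

$$h=\delta_{t_0}+\sum_{t_j\in S}h_j\delta_{t_j},\qquad r=\delta_{x_0}+\sum_{x_i\in X}r_i\delta_{x_i}$$

such that $w(T,\cdot)=0$ on $X$ and $d(\cdot,1)=0$ on $S$. With $h_0=r_0=1$, put

$$s=s(p)=\sum_{i,j}r_i\,G_p(T,x_i;t_j,1)\,h_j=w(T,x_0)=d(t_0,1).$$

This is a Schur complement, so $|s(p)|$ is the left side of (2.15).

Differentiate the double sum along a segment of coefficients with direction $(\dot c,\dot q)$. The terms containing $\dot r$ vanish, because $\dot r$ is supported in $X$, where $w(T,\cdot)=0$. The terms containing $\dot h$ vanish in the same way. By (2.4),

$$\dot s=\int_0^T\dot q(t)\,w(t,1)d(t,1)\,dt+\int_Q\dot c\,w\,d\;dx\,dt . \tag{2.16}$$

All the partial sums in Corollary 2.3 equal $0$ or $s$. Thus, for a.e. $t$,

$$\Psi(t,x)\text{ lies between }0\text{ and }s,\qquad \Psi(t,1)=\begin{cases}0,&t<t_0,\\ s,&t>t_0.\end{cases} \tag{2.17}$$

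We begin by removing $c$. Since

$$\int_0^1c\,w\,d\;dx=c(t,1)\Psi(t,1)-\int_0^1c_x\Psi\,dx,$$

(2.14), (2.16), and (2.17) give $|\dot s|\le L|s|$ on the segment $(\lambda c,q)$, $0\le\lambda\le1$. By Gronwall's inequality,

$$e^{-L}|s(0,q)|\le|s(c,q)|\le e^L|s(0,q)|. \tag{2.18}$$

Next we reduce to two extreme choices of $q$. By (2.17), the $C^1$ function $s\Psi(t,\cdot)$ has a minimum at $x=1$ when $t<t_0$, and a maximum there when $t>t_0$. Its derivative $s\,w(t,1)d(t,1)$ is therefore nonpositive before $t_0$ and nonnegative after $t_0$. By (2.16), $s^2$ is nondecreasing along any segment with $\dot c=0$ on which $\dot q\le0$ before $t_0$ and $\dot q\ge0$ after $t_0$. For $0\le\lambda\le\omega$ let

$$q^\lambda(t)=\begin{cases}q_+-\lambda,&t<t_0,\\ q_-+\lambda,&t>t_0.\end{cases}$$

The segments from $q^0$ to $q$ and from $q$ to $q^\omega$ are both of this type. Hence

$$|s(0,q^0)|\le|s(0,q)|\le|s(0,q^\omega)|. \tag{2.19}$$

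Finally we compare the extremes. For $q^\lambda$ we have $V\le M+|\omega-2\lambda|$ and $|I|=|s|$. Using (2.8) on $(0,t_0)$ and on $(t_0,T)$ in (2.16), we find

$$\left|\frac{d}{d\lambda}s(0,q^\lambda)\right|\le\Big(2\ell+2T\big(\ell^{-1}+M+|\omega-2\lambda|\big)\Big)\,|s(0,q^\lambda)| .$$

Take $\ell=\min(1,\sqrt T)$, so that $\ell+T/\ell\le2\max(\sqrt T,T)$. Since $\int_0^\omega|\omega-2\lambda|\,d\lambda=\omega^2/2\le M\omega$, the integral of the coefficient over $[0,\omega]$ is at most $\gamma$. Thus $|s(0,q^\omega)|\le e^\gamma|s(0,q^0)|$. With (2.18) and (2.19) this gives (2.15).

It remains to show, by induction on the order, that a minor vanishes either for all $p\in\mathcal C_L$ or for none. This is true for order zero. Suppose that $\Delta_p(X',S')\ne0$ for one $p$. Expansion along a row gives a minor $\Delta_p(X,S)\neq0$ of order one less, with $X\subset X'$ and $S\subset S'$. By the induction hypothesis that minor never vanishes. So (2.15) applies and shows that $\Delta_{p'}(X',S')\ne0$ for every $p'$. The sign is then constant by continuity along segments. □

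### 2.5. The Comparison Theorem.

A nonzero vector in a subspace of $\mathbb R^l$ is *elementary* if its support is minimal among the nonzero vectors of the subspace. We use the following theorem of Rockafellar [14].

**LEMMA 2.5.** *Every nonzero vector $\zeta$ in a subspace of $\mathbb R^l$ is a sum of elementary vectors of that subspace, each of whose components is either zero or of the same strict sign as the corresponding component of $\zeta$.*

In the next lemma $A[X,S]$ is the submatrix with rows $X$ and columns $S$, and products of vectors are componentwise.

**LEMMA 2.6.** *Let $A$ and $B$ be real matrices of the same size whose corresponding minors have the same sign. For the nonzero minors, including the empty one, put*

$$\phi(X,S)=\log\frac{\det B[X,S]}{\det A[X,S]} .$$

*Let $\eta\ge0$, and suppose that $\phi$ differs by at most $\eta$ on any two nonzero minors one of which arises from the other by adding a row and a column. Then for every vector $h$ there are vectors $m$ and $n$, with components in $[e^{-\eta},e^\eta]$, such that $B(mh)=n\,(Ah)$.*

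*Proof.* Suppose first that $(h,Ah)$ is an elementary vector of the graph of $A$. Let $S$ be the support of $h$ and $X_0$ the zero set of $Ah$. By minimality of the support, the kernel of $A[X_0,S]$ is one-dimensional. So there is $X\subset X_0$ with $|X|=|S|-1$ such that $A[X,S]$ has full row rank. After scaling $h$, Cramer's rule and Laplace expansion give

$$h_j=\pm\det A[X,S\setminus\{j\}]\quad(j\in S),\qquad(Ah)_i=\pm\det A[X\cup\{i\},S]\quad(i\notin X),$$

where the signs depend only on the indices.

Define $\tilde h$, supported in $S$, by the same formula with $B$ in place of $A$. Then $(\tilde h,B\tilde h)$ has the same signs as $(h,Ah)$. The logarithms of the ratios of their nonzero components are of two kinds, $\phi(X,S\setminus\{j\})$ and $\phi(X\cup\{i\},S)$.

Numbers of different kinds differ by at most $\eta$. Since $S\ne\emptyset$, two numbers of the second kind differ by at most $2\eta$. For distinct $j,j'\in S$, expansion of $\det A[X,S\setminus\{j\}]$ along column $j'$ gives a nonzero minor $\det A[X\setminus\{i\},S\setminus\{j,j'\}]$. Comparison with this minor shows that two numbers of the first kind also differ by at most $2\eta$. All the logarithms thus lie in an interval of length $2\eta$. After multiplying $\tilde h$ by a positive constant, all the ratios lie in $[e^{-\eta},e^\eta]$.

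For general $h\neq0$, decompose $(h,Ah)$ by Lemma 2.5, apply this construction to each term, and add the results. There is no cancellation in any component, so the ratios remain in $[e^{-\eta},e^\eta]$. Zero components remain zero, and we give them the weight one. □

**THEOREM 2.7.** *Let $p,p'\in\mathcal C_L$, $h\in L^\infty(0,T)$, and $\eta=\gamma+2L$. Then there are measurable functions $m$ on $(0,T)$ and $n$ on $[0,1]$, with values in $[e^{-\eta},e^\eta]$, such that*

$$A_{p'}(mh)=n\,A_ph .$$

*Proof.* Let $x_1,x_2,\dots$ be the rational numbers in $(0,1)$. Divide $(0,T)$ into $l$ equal intervals $J_j$ with midpoints $t_j$, and set $\tau_l(t)=t_j$ on $J_j$. By Lemma 2.4 we may apply Lemma 2.6 to the matrices $(G_p(T,x_i;t_j,1))$ and $(G_{p'}(T,x_i;t_j,1))$, $1\le i,j\le l$, and the vector $h_j=\int_{J_j}h\,dt$. We obtain a step function $m^l$ and numbers $n_i^l$, all with values in $[e^{-\eta},e^\eta]$, such that

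$$\int_0^TG_{p'}(T,x_i;\tau_l(t),1)\,m^l(t)h(t)\,dt=n_i^l\int_0^TG_p(T,x_i;\tau_l(t),1)\,h(t)\,dt,\qquad i\le l .$$

We have $T-\tau_l(t)\ge(T-t)/2$. By (2.3) and dominated convergence, for fixed $i$ the two kernels converge in $L^1(0,T)$ to those of $A_{p'}$ and $A_p$.

A subsequence of $m^l$ converges weak-$*$ in $L^\infty$ to a function $m$ with the same bounds. Hence $A_{p'}(mh)(x)$ lies between $e^{-\eta}A_ph(x)$ and $e^{\eta}A_ph(x)$ for rational $x$. By continuity this holds for all $x\in[0,1]$. Let $n=A_{p'}(mh)/A_ph$ where $A_ph\ne0$, and $n=1$ elsewhere. □

## 3. Global Results.

We return to the nonlinear problem (1.1)–(1.3).

### 3.1. Stationary Points.

We first prove the mean value theorem.

**THEOREM 3.1.** *Let (1.4) hold and let $u,v\in L^\infty(0,T)$. Then (1.7) holds for some measurable functions $m$ and $n$ with values in $[e^{-\gamma},e^\gamma]$.*

*Proof.* The difference $y(v)-y(u)$ solves (2.1) with $h=v-u$, $c=0$, and

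$$q(t)=\int_0^1g'\big((1-\theta)y(u;t,1)+\theta y(v;t,1)\big)\,d\theta .$$

Thus $Y(v)-Y(u)=A_p(v-u)$ with $p\in\mathcal C_0$. As $v\to u$ in $L^\infty$, the states converge uniformly by (2.3), and $p$ converges uniformly to $p'=(0,g'(y(u;\cdot,1)))\in\mathcal C_0$. By (2.4), $Y:L^\infty\to C[0,1]$ is Fréchet differentiable with $Y'(u)=A_{p'}$. Now apply Theorem 2.7. □

Our main result follows.

**THEOREM 3.2.** *Let (1.4) hold and let $\alpha\ge0$. Then every $u\in\mathcal U$ satisfies*

$$f(u)\le\kappa^2f^*+\kappa e^\gamma\sup_{v\in\mathcal U}\,(\nabla f(u),u-v). \tag{3.1}$$

*In particular, $f(u)\le(\cosh\gamma)^2f^*$ at every stationary point.*

*Proof.* Set $R(u)=(Y(u)-z,\sqrt\alpha\,u)\in L^2(0,1)\times L^2(0,T)$, so that $f=\|R\|_2^2/2$. Fix $v\in\mathcal U$, take $m$ and $n$ from Theorem 3.1, and let $W$ be multiplication by $(n,m)$ on the product space. By (1.7),

$$(\nabla f(u),m(u-v))=(WR(u),R(u))-(WR(u),R(v)).$$

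We argue as in the proof of the Kantorovich inequality. The relation $(W-e^{-\gamma})(e^\gamma-W)\ge0$ means that $2\kappa W\ge W^2+1$, and so

$$(WR(u),R(u))\ge\frac{\|WR(u)\|_2^2}{2\kappa}+\frac{f(u)}{\kappa}.$$

By Young's inequality,

$$(WR(u),R(v))\le\frac{\|WR(u)\|_2^2}{2\kappa}+\kappa f(v).$$

Subtracting, we obtain

$$f(u)-\kappa^2f(v)\le\kappa\,(\nabla f(u),m(u-v)). \tag{3.2}$$

The control $\tilde v=u+e^{-\gamma}m(v-u)$ lies pointwise between $u$ and $v$, and hence belongs to $\mathcal U$. The right side of (3.2) is $\kappa e^\gamma(\nabla f(u),u-\tilde v)$. Taking the infimum of $f(v)$ gives (3.1). At a stationary point the supremum in (3.1) is zero. □

When $\alpha=0$, any stationary point $u$ therefore determines the distance from the target to the reachable set up to the factor $\kappa$:

$$\kappa^{-1}\|Y(u)-z\|_2\le\operatorname{dist}(z,Y(\mathcal U))\le\|Y(u)-z\|_2 .$$

### 3.2. Termination and Convergence.

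In this subsection $u_{min},u_{max}\in L^\infty$. Let $\mathcal P$ be the $L^2$ projection onto $\mathcal U$. The termination test of [8] uses

$$\sigma(u)=\|u-\mathcal P(u-\nabla f(u))\|_2 .$$

The states are uniformly bounded on $\mathcal U$, and the energy estimate for (2.2) bounds $\nabla f$ in $L^2$. Hence

$$C_{\mathcal U}=\kappa e^\gamma\Big(\sup_{u,v\in\mathcal U}\|u-v\|_2+\sup_{u\in\mathcal U}\|\nabla f(u)\|_2\Big)$$

is finite, and it remains bounded as $\alpha\to0$.

**COROLLARY 3.3.** *Let (1.4) hold and let $u_{min},u_{max}\in L^\infty$. Then*

$$f(u)\le\kappa^2f^*+C_{\mathcal U}\,\sigma(u)\qquad\text{for all }u\in\mathcal U. \tag{3.3}$$

*If a sequence $u_0,u_1,\dots$ in $\mathcal U$ satisfies, for some $\mu>0$,*

$$f(u_{k+1})\le f(u_k)-\mu\,\sigma(u_k)^2, \tag{3.4}$$

*then $f(u_k)\le\kappa^2f^*+C_{\mathcal U}^2/(\mu k)$ for all $k\ge1$.*

*Proof.* Let $F=u-\mathcal P(u-\nabla f(u))$. The variational inequality for the projection is $(F-\nabla f(u),v-u+F)\le0$ for $v\in\mathcal U$. It implies

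$$(\nabla f(u),u-v)\le(F,u-v)+(\nabla f(u),F),$$

and (3.3) follows from (3.1).

The numbers $\epsilon_k=f(u_k)-\kappa^2f^*$ are nonincreasing. Suppose that $\epsilon_k>0$. For $j<k$, (3.3) and (3.4) give $\epsilon_{j+1}\le\epsilon_j-\mu\epsilon_j^2/C_{\mathcal U}^2$, and hence $1/\epsilon_{j+1}\ge1/\epsilon_j+\mu/C_{\mathcal U}^2$. Summing over $j$ completes the proof. □

Condition (3.4) is the decrease obtained for the trust region method in the proof of [8, Theorem 3.4], under the assumptions made there. Inequality (3.3) does not depend on the algorithm. It turns the usual stopping test into a lower bound for the global minimum.

### 3.3. Other Costs and Reaction Terms.

Identity (1.7) does not involve the objective, so it applies to other costs, including the $L^1$ terms used in sparse control. Let

$$J(u)=\int_0^1\varphi(x,Y(u)(x))\,dx+\int_0^T\psi(t,u(t))\,dt .$$

**THEOREM 3.4.** *Let (1.4) hold. Let $\varphi$ and $\psi$ be finite, nonnegative, convex in the second variable, and integrable in the first for each value of the second. Then every local minimizer $u$ of $J$ on $\mathcal U$ satisfies $J(u)\le e^{2\gamma}\inf_{\mathcal U}J$.*

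*Proof.* Let $v\in\mathcal U$ and take $m$ and $n$ from Theorem 3.1. For $0<\theta\le e^{-\gamma}$ we have $u_\theta=u+\theta m(v-u)\in\mathcal U$ and, uniformly in $x$,

$$Y(u_\theta)=(1-\theta n)Y(u)+\theta nY(v)+o(\theta).$$

Convexity and integrability make $\varphi(x,\cdot)$ Lipschitz on bounded sets, with a constant that is integrable in $x$. Pointwise convexity and nonnegativity then give

$$J(u_\theta)-J(u)\le\theta\left(e^\gamma J(v)-e^{-\gamma}J(u)\right)+o(\theta).$$

The left side is nonnegative for small $\theta$, so $J(u)\le e^{2\gamma}J(v)$. □

**THEOREM 3.5.** *Let (1.4) hold and let $u_{min},u_{max}\in L^\infty$. Replace the differential equation in (1.2) by $y_t=y_{xx}+b(y)$, where $b\in C^2(\mathbb R)$ and $b',b''$ are bounded. Put*

$$L=T\|b'\|_\infty+\|b''\|_\infty\sup_{u\in\mathcal U}\|y_x(u)\|_{L^1(Q)} .$$

*Then $L$ is finite and independent of $z$ and $\alpha$. Theorem 3.1 for $u,v\in\mathcal U$, Theorems 3.2 and 3.4, and Corollary 3.3 hold with $\gamma$ replaced by $\gamma+2L$.*

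*Proof.* By (2.3) the states are uniformly bounded on $\mathcal U$. The energy estimate then bounds $y_x(u)$ in $L^2(Q)$, so $L<\infty$. In the proof of Theorem 3.1, the interior coefficients of $p$ and $p'$ become

$$\int_0^1b'\big((1-\theta)y(u)+\theta y(v)\big)\,d\theta\qquad\text{and}\qquad b'(y(u)).$$

Both satisfy (2.14), so Theorem 2.7 applies. The remaining proofs are unchanged. □

Only the values of $g$ and $b$ on an interval containing all the states matter. For example, consider the radiation law $g(y)=-y|y|^3$ with $b=0$ and bounded $\mathcal U$. The maximum principle gives $|y|\le\bar y$, where $\bar y=\max(\|y_0\|_\infty,\sup_{\mathcal U}\|u\|_\infty^{1/4})$. So (1.6) holds with $\omega=M=4\bar y^3$.

## 4. Examples.

Fix $T$ and take $\omega=M$. The factor in (1.6) is $1+O(M^2)$ as $M\to0$, and its logarithm is $8M^2T+O(M)$ as $M\to\infty$. We show that both orders are attained. We do not claim that the numerical constant in (1.5) is optimal.

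**THEOREM 4.1.** *For each $T>0$ there is $c_T>0$ such that the following hold for suitable problems (1.1)–(1.3) with $y_0=0$, $\alpha>0$, constant finite bounds, and smooth $g$ with bounded $g''$.*

1. *For every sufficiently large $M$ there is a problem with $0\le g'\le M$ and a strict local minimizer $\bar u$ such that $f(\bar u)\ge c_TM^{-4}e^{M^2T}f^*>0$.*
2. *For every sufficiently small $M>0$ there is a problem with $-M\le g'\le0$ and a strict local minimizer $\bar u$ such that $f(\bar u)\ge(1+c_TM^2)f^*>0$.*

*Proof.* In both examples $f(\bar u)>0$, so $f^*>0$ by Theorem 3.2. We write $f_0$ for the objective with $g$ replaced by zero.

For the first part, let $g$ be smooth and convex, with $g=0$ on $(-\infty,1]$ and $g'=M$ on $[2,\infty)$. Then $g(y)\ge M(y-2)$. Set

$$u_{max}=-u_{min}=2M+1,\qquad v=u_{max},\qquad z=Y(v),\qquad Z=\|z\|_2 .$$

Let $\lambda>M$ solve $\lambda\tanh\lambda=M$. For $y=y(v)$, the function $E(t)=\int_0^1y(t,x)\cosh(\lambda x)\,dx$ satisfies

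$$E'=\lambda^2E+\big(g(y(t,1))+v-My(t,1)\big)\cosh\lambda\ge\lambda^2E+\cosh\lambda .$$

Since $E(0)=0$ and $E(T)\le Z\cosh\lambda$, we obtain

$$Z\ge(e^{M^2T}-1)/M^2. \tag{4.1}$$

Put $C_T=\int_0^TN_1(t)^{3/2}\,dt$ and $\alpha=2C_TZ$. Let $\bar u$ be the unique minimizer of $f_0$ on $\mathcal U$. Because $f_0(\bar u)\le f_0(0)$, its terminal residual has norm at most $Z$. Also $\|N(t,\cdot,1)\|_2^2=N_1(2t)\le N_1(t)$. The adjoint state therefore satisfies $|d(t,1)|\le ZN_1(T-t)^{1/2}$, and $\bar u=\mathcal P(-d(\cdot,1)/\alpha)$ gives

$$|\bar u(t)|\le N_1(T-t)^{1/2}/(2C_T).$$

The linear state for $\bar u$ is bounded by

$$\int_0^tN_1(t-\tau)|\bar u(\tau)|\,d\tau\le\frac1{2C_T}\int_0^tN_1(t-\tau)^{3/2}\,d\tau\le\frac12 .$$

Hence $f=f_0$ near $\bar u$, and $\bar u$ is a strict local minimizer of $f$. For large $M$ we have $Z\ge1$ and

$$f(\bar u)\ge\tfrac12\left(Z-\tfrac12\right)^2\ge Z^2/8,\qquad f^*\le f(v)=C_TT(2M+1)^2Z .$$

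The first part now follows from (4.1).

For the second part, set $u_{min}=0$ and $z(x)=\cos(\pi x)+e^{-\pi^2T}$. Then

$$d_0(t):=\nabla f_0(0)(t)=-(z,N(T-t,\cdot,1))=e^{-\pi^2T}\big(e^{\pi^2t}-1\big),$$

which vanishes at $t=0$ and is positive afterwards. If $g$ vanishes near zero, then $\bar u=0$ is a strict local minimizer with value $\|z\|_2^2/2$. This is true for every $\alpha>0$ and $u_{max}>0$.

Let $p=(0,-M)$ and $\zeta=G_p(T,\cdot;0,1)$. By (2.4),

$$(z,\zeta)=M\int_0^Td_0(t)\,G_p(t,1;0,1)\,dt=M\int_0^Td_0(t)N_1(t)\,dt+O(M^2),$$

and $\|\zeta\|_2$ is bounded as $M\to0$. So there is $c>0$, depending only on $T$, such that for each small $M$ some $\theta>0$ satisfies

$$\|\theta\zeta-z\|_2^2<(1-cM^2)\|z\|_2^2 . \tag{4.2}$$

Let $v=\theta/\delta$ on $(0,\delta)$ and $v=0$ elsewhere, and set $u_{max}=\theta/\delta$. For small $\delta$, (4.2) holds with $A_pv$ in place of $\theta\zeta$. The solution of (2.1) with source $v$ is nonnegative, so it is also the state for the flux law $-M\max(y,0)$.

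Approximate this law uniformly by a smooth $g$ that vanishes near zero, has bounded $g''$, and satisfies $-M\le g'\le0$. The difference of the two states solves (2.1) with $|q|\le M$ and a source bounded by the approximation error. By (2.3), (4.2) holds with $Y(v)$ in place of $\theta\zeta$ once that error is small. Finally, for small $\alpha>0$ we get $f(v)<(1-cM^2)f(0)$, which proves the second part. □
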